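\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\boldsymbol{G}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Exact Service Rate Regions of MDS Codes with Quasi-uniform Recovery Hypergraphs}
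\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of a coded storage system is the polytope of request rates that its servers can sustain. Ly and Soljanin studied a family of $[n,k]$ MDS generator matrices with $i$ systematic columns, which includes all systematic ones. For unit server capacities, they found the SRR when $n\ge k+i-1$ and for single-parity check codes, and left the remaining lengths open. We determine the SRR of this family for all $n$, $k$, $i$ and all server capacities. For unit capacities, we list all facets and vertices and compute the volume. For systematic codes, the asymptotic volume changes its form at code rate $2/3$. These results rest on an exact description of the SRR of every generator matrix whose recovery sets all have size $1$ or $k$, a class that also covers MDS coding combined with replication. Once recovery sets of size $k-1$ are allowed as well, deciding membership in the SRR is NP-hard, even for Reed--Solomon codes over large fields.
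\end{abstract}

\section{Introduction}\label{sec:intro}
In an erasure-coded storage system, a request for a data object can be answered by a server that stores the object, or by a group of servers from which it can be decoded. Decoding relieves a busy server, but it consumes capacity that other objects may need. The \emph{service rate region} (SRR) records the outcome of this competition~\cite{Aktas21}. For $k$ objects stored on $n$ servers, it is the polytope of request rates $(\lambda_1,\dots,\lambda_k)$ that can be served without overloading any server.

MDS codes were among the first whose SRRs were studied. Akta\c{s} et al.\ determined the region of systematic MDS codes with $n\ge 2k$~\cite{Aktas17,Aktas21}. For $n<2k$, they showed that a water-filling procedure allocates requests optimally. Alfarano et al.\ computed the volume of the region for $k\in\{2,3\}$ and $n\ge 2k$~\cite{Alfarano24}. MDS coding combined with replication was treated for $k=2$ in~\cite{Aktas17}. It was treated for $k=3$, given enough coded servers, in~\cite{Anderson18}, which also proposes an allocation algorithm for general $k$.

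The work closest to ours is that of Ly and Soljanin~\cite{LS25}. They introduced MDS generator matrices $\G_i(n,k)$ with $i$ systematic columns. For unit capacities, they found the SRR when $n\ge k+i$, when $n=k+i-1$, and when $(n,i)=(k+1,k)$~\cite[Thms.~4--6]{LS25}. The rest of the range $k\le n<k+i-1$ was left open~\cite[Sec.~VI-E]{LS25}. It contains every systematic MDS code with between $2$ and $k-2$ parities, such as the $[14,10]$ Reed--Solomon code. Yadav, Choudhary and Bhaintwal recently found the largest total rate of any $t\le n-k$ objects for these systematic codes, and noted that the full region was still unknown~\cite{Yadav26}.

This paper settles the open range and removes the assumption of equal capacities. Theorem~\ref{thm:main} gives the SRR, for arbitrary capacities, of every generator matrix whose recovery sets have size $1$ or $k$. For $\G_i(n,k)$, with or without replicated columns, the answer is a single piecewise linear inequality. For $\G_i(n,k)$ with unit capacities, we then obtain all facets, all vertices, and the volume (Theorems~\ref{thm:facets}--\ref{thm:volume}). The open range has facets of a kind that occurs in none of the cases solved earlier.

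We start from the Greedy Matching of~\cite{Aktas21,LS25}, which sends requests to systematic servers first. Serving the remaining requests amounts to packing bases of a matroid, a problem solved by Edmonds~\cite{Edmonds65}. For the converse, we attach weighted vertex covers to subspaces of every codimension. These bounds interpolate between the hyperplane bounds of~\cite{Kazemi20} and the total capacity bound used in~\cite{Aktas21,LS25}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:packing} proves the general characterization. Section~\ref{sec:polytope} finds the facets and vertices, and Section~\ref{sec:volume} computes the volume. Section~\ref{sec:hard} proves that the problem is NP-hard for unrestricted MDS generator matrices. Section~\ref{sec:conclusion} lists some open questions.

\section{Problem Formulation}\label{sec:model}
We mostly follow the notation of~\cite{LS25}. We write $[i]=\{1,\dots,i\}$ and $(x)^+=\max\{x,0\}$. The $j$-th standard basis vector is $\e_j$, and $\one_T$ is the indicator vector of a set $T$. For a vector $\bx$, we write $x(T)=\sum_{j\in T}x_j$.

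\subsection{Recovery Sets and the Service Rate Region}
Let $\G\in\F_q^{k\times n}$ have rank $k\ge2$ and columns $\g_1,\dots,\g_n$, one for each server. For $Z\subseteq[n]$, let $\rk Z$ be the rank of the columns indexed by $Z$. A \emph{basis} is a set of $k$ servers of rank $k$. Server $v$ is \emph{systematic} for object $j$ if $\g_v$ is a nonzero multiple of $\e_j$, and $V_j$ denotes the possibly empty set of such servers. The remaining servers are \emph{coded} and form the set $V_0$.

A \emph{recovery set} for object $j$ is an inclusion-minimal set of servers whose columns have $\e_j$ in their span. Given capacities $\bmu\in\R^n_{\ge0}$, the region $\cS(\G,\bmu)$ consists of all $\lam\in\R_{\ge0}^k$ that have a \emph{valid allocation}. This is a choice of weights $w_{j,R}\ge0$, one for each object $j$ and each of its recovery sets $R$, such that
\begin{equation}\label{eq:allocation}
\sum_R w_{j,R}=\lambda_j\quad(j\in[k]),\qquad
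\sum_j\sum_{R\ni v}w_{j,R}\le\mu_v\quad(v\in[n]).
\end{equation}

\subsection{Quasi-uniform Generator Matrices}
\begin{definition}
The matrix $\G$ is \emph{quasi-uniform} if each of its recovery sets has size $1$ or $k$.
\end{definition}
We borrow the term from~\cite{LS25}, where it describes the hypergraph of recovery sets. By minimality, the columns of a recovery set are independent. Thus, in a quasi-uniform matrix, a recovery set for object $j$ is either a single server of $V_j$ or a basis.

For $0\le i\le k\le n$, the matrices of~\cite{LS25} have the form
\[
\G_i(n,k)=[\,\e_1\mid\dots\mid\e_i\mid\boldsymbol p_{i+1}\mid\dots\mid\boldsymbol p_n\,],
\]
where any $k$ of the vectors $\e_1,\dots,\e_k,\boldsymbol p_{i+1},\dots,\boldsymbol p_n$ are independent. The case $i=k$ covers all systematic MDS generator matrices. No $\e_j$ lies in the span of fewer than $k$ of the other vectors. Hence $\G_i(n,k)$ is quasi-uniform, and it remains so when columns are repeated. Our proofs use only that $\G_i(n,k)$ is quasi-uniform, generates an MDS code, and has $i$ systematic columns.

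\subsection{Overflow and Residual Capacity}
Let $\sigma_j=\mu(V_j)$. Greedy Matching serves $\min\{\lambda_j,\sigma_j\}$ of the demand for object $j$ at the servers of $V_j$. The following quantities describe what is left.
\begin{definition}
The \emph{overflow} of $\lam\in\R_{\ge0}^k$ is
\[
D=\sum_{j=1}^k(\lambda_j-\sigma_j)^+.
\]
A \emph{residual capacity vector} is any $\bc$ with $\boldsymbol0\le\bc\le\bmu$ such that $c_v=\mu_v$ for $v\in V_0$ and $c(V_j)=(\sigma_j-\lambda_j)^+$ for $j\in[k]$.
\end{definition}
Such a vector always exists. It can be chosen integral when $\lam$ and $\bmu$ are integral, and it is unique for $\G_i(n,k)$.

\subsection*{Summary of Notation}
\begin{itemize}
\item $r=n-k$ is the redundancy.
\item $\cC=[k]\setminus[i]$ is the set of objects with no systematic server in $\G_i(n,k)$.
\item $\cS_i(n,k)$, or $\cS_i$, is the SRR of $\G_i(n,k)$ with unit capacities.
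\item $D$ and $\bc$ are the overflow and residual capacities of $\lam$.
\end{itemize}

\section{Greedy Matching and Base Packing}\label{sec:packing}
\subsection{The SRR of a Quasi-uniform Matrix}
Edmonds proved that a matroid of rank $k$ on a set $E$ has $D$ disjoint bases if and only if $|E\setminus Z|\ge(k-\rk Z)D$ for all $Z\subseteq E$~\cite{Edmonds65}. We need its standard weighted form; see also~\cite[Ch.~42]{Schrijver03}.

\begin{lemma}[Edmonds]\label{lem:edmonds}
Suppose that $\bc\in\R^n_{\ge0}$ and $D\ge0$ satisfy $(k-\rk Z)D\le c([n]\setminus Z)$ for all $Z\subseteq[n]$. Then the bases can be given nonnegative weights of total $D$ so that those containing $v$ have total weight at most $c_v$, for every $v$. If $\bc$ and $D$ are integral, the weights can be chosen integral.
\end{lemma}
The integral case is Edmonds' theorem applied to $c_v$ parallel copies of each $v$. The rational case follows by scaling. The real case follows by compactness, on approximating $\bc$ from above and $D$ from below.

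\begin{theorem}\label{thm:main}
Let $\G$ be quasi-uniform and let $\bmu\in\R^n_{\ge0}$. Let $\lam\in\R^k_{\ge0}$ have overflow $D$ and a residual capacity vector $\bc$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lam\in\cS(\G,\bmu)$.
\item[(b)] For every subspace $U\subset\F_q^k$ of codimension $m\ge1$, and every partition of $\{j:\e_j\notin U\}$ into possibly empty sets $\cA$ and $\cB$,
\begin{equation}\label{eq:subspace}
m\sum_{j\in\cA}(\lambda_j-\sigma_j)+\sum_{j\in\cB}(\lambda_j-\sigma_j)\le\sum_{v\in V_0:\ \g_v\notin U}\mu_v.
\end{equation}
\item[(c)] $(k-\rk Z)D\le c([n]\setminus Z)$ for every $Z\subseteq[n]$.
\end{enumerate}
If these conditions hold and $\lam$ and $\bmu$ are integral, then $\lam$ has an integral valid allocation.
\end{theorem}

\begin{proof}
\textbf{(a) implies (b).} Assign to the servers the weights
\[
d_v=\begin{cases}
0,&\text{if }\g_v\in U,\\
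m,&\text{if }v\in V_j\text{ for some }j\in\cA,\\
1,&\text{otherwise}.
\end{cases}
\]
A basis has at least $m$ columns outside $U$, so its weight is at least $m$. By quasi-uniformity, every recovery set for an object in $\cA$ has weight at least $m$, and every recovery set for an object in $\cB$ has weight at least $1$. From~\eqref{eq:allocation},
\[
m\lambda(\cA)+\lambda(\cB)\le\sum_{j,R}w_{j,R}\,d(R)\le\sum_v d_v\mu_v
=m\sigma(\cA)+\sigma(\cB)+\sum_{v\in V_0:\ \g_v\notin U}\mu_v.
\]

\textbf{(b) implies (c).} Removing from $Z$ a server with $c_v=0$ preserves the right side of (c) and does not decrease the left side. We may therefore assume that $c_v>0$ on $Z$. We may also assume that $m=k-\rk Z\ge1$. Let $U$ be the span of the columns in $Z$, and let $\cA=\{j:\lambda_j>\sigma_j\}$.

If $j\in\cA$, then $\bc$ vanishes on $V_j$, so $Z\cap V_j=\emptyset$. Since $Z$ contains no basis either, it contains no recovery set for $j$. Thus $\e_j\notin U$, and we can apply (b) with $\cB=\{j\notin\cA:\e_j\notin U\}$. This gives
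\[
mD\le\sum_{j\in\cB}c(V_j)+\sum_{v\in V_0:\ \g_v\notin U}c_v\le c([n]\setminus Z),
\]
because every server counted in the middle expression has its column outside $U$.

\textbf{(c) implies (a).} Let each $v\in V_j$ serve object $j$ at rate $\mu_v-c_v$. This leaves capacities $\bc$ and total demand $D$. Lemma~\ref{lem:edmonds} packs bases of total weight $D$ within these capacities. Each basis contains a recovery set for every object, so this weight can be divided among the objects according to their remaining demands.

For integral $\lam$ and $\bmu$, apply the equivalence with an integral choice of $\bc$. Every step of the last construction can then be done in integers.
\end{proof}

\begin{remark}
The equivalence of (a) and (c) for all $\lam$ and $\bmu$ holds only for quasi-uniform matrices. Indeed, let $R$ be a recovery set for object $j$ with $1<|R|<k$. For $\bmu=\one_R$, the vector $\lam=\e_j$ is achievable and has $D=1$, but (c) fails at $Z=R$.
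\end{remark}

\subsection{MDS Codes with Arbitrary Capacities}
\begin{corollary}\label{cor:mds}
For all $0\le i\le k\le n$ and all $\bmu\in\R^n_{\ge0}$, a vector $\lam\ge\boldsymbol0$ belongs to $\cS(\G_i(n,k),\bmu)$ if and only if
\begin{equation}\label{eq:criterion}
\sum_{v=1}^n\min\{c_v,D\}\ge kD.
\end{equation}
Here $D=\sum_{j\le i}(\lambda_j-\mu_j)^++\lambda(\cC)$, while $c_v=(\mu_v-\lambda_v)^+$ for $v\le i$ and $c_v=\mu_v$ for $v>i$.
\end{corollary}
\begin{proof}
Since $\rk Z=\min\{|Z|,k\}$, condition (c) says that $|Z|D+c([n]\setminus Z)\ge kD$ for all $Z$. The minimum of the left side over $Z$ is $\sum_v\min\{c_v,D\}$.
\end{proof}

This case of Lemma~\ref{lem:edmonds} is also classical in scheduling, where it follows from McNaughton's wrap-around rule~\cite{McNaughton59}.

\begin{remark}[Replication]
When columns are repeated, it suffices to check (c) on sets $Z$ that contain all or none of the copies of each column. So~\eqref{eq:criterion} applies after the copies are merged and their capacities added. Consider $N_j$ copies of each object $j$ together with $p$ MDS parities, on at least $k$ distinct columns and with unit capacities. The SRR consists of the $\lam\ge\boldsymbol0$ with
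\[
\sum_{j=1}^k\min\{(N_j-\lambda_j)^+,D\}+p\min\{1,D\}\ge kD,
\qquad D=\sum_{j=1}^k(\lambda_j-N_j)^+.
\]
This solves the model of~\cite{Aktas17,Anderson18} for every $k$.\footnote{It also shows that Theorem~2 in the arXiv version of~\cite{Anderson18} needs a stronger hypothesis. For $(N_1,N_2,N_3)=(3,1,1)$, $p=3$ and $(\lambda_1,\lambda_2)=(0,1)$, that statement allows $\lambda_3=3$, whereas the maximum is $5/2$.}
\end{remark}

\section{Facets and Vertices of the SRR Polytopes}\label{sec:polytope}
From now on all capacities equal $1$. The polytope $\cS_i$ contains $\boldsymbol0,\e_1,\dots,\e_k$, so it has dimension $k$.

\subsection{A Linear Description}
For $\cA\subseteq[i]$, consider the inequality
\[
K(\cA):\qquad k\,\lambda(\cA\cup\cC)+\lambda([i]\setminus\cA)\le n+(k-1)|\cA|.
\]
These are the constraints of~\cite[Thm.~4]{LS25}. For $\cA\subseteq T\subseteq[i]$ with $m=|T|-r\ge1$, consider also
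\[
L(T,\cA):\qquad m\,\lambda(\cA\cup\cC)+\lambda(T\setminus\cA)\le|T|+(m-1)|\cA|.
\]
The coefficient $m$ is the number of servers that every basis must take from $T$. When $m=1$, the inequality does not depend on $\cA$ and reads
\[
L(T):\qquad\lambda(T\cup\cC)\le r+1.
\]

\begin{lemma}\label{lem:linear}
A vector $\lam\ge\boldsymbol0$ lies in $\cS_i(n,k)$ if and only if it satisfies every $K(\cA)$ and every $L(T,\cA)$.
\end{lemma}
\begin{proof}
Inequality $K(\cA)$ is~\eqref{eq:subspace} for $U=\{\boldsymbol0\}$ and the partition $(\cA\cup\cC,[i]\setminus\cA)$. For $L(T,\cA)$, let $U$ be spanned by the $n-|T|=k-m$ columns outside $T$. It has codimension $m$ and contains all coded columns. Moreover, $\e_j\notin U$ exactly when $j\in T\cup\cC$. Now apply~\eqref{eq:subspace} to the partition $(\cA\cup\cC,T\setminus\cA)$.

Conversely, suppose that all these inequalities hold. Put $\cA=\{j\le i:\lambda_j>1\}$, so that $D=\lambda(\cA\cup\cC)-|\cA|$. We verify~\eqref{eq:criterion}.

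\emph{Case 1: $D\ge1$.} Every $c_v$ is at most $D$. So~\eqref{eq:criterion} reads $n-|\cA|-\lambda([i]\setminus\cA)\ge kD$, which is $K(\cA)$.

\emph{Case 2: $D<1$.} Let $T=\{j\le i:c_j\le D\}$, which contains $\cA$. Each server outside $T$ contributes $D$ to~\eqref{eq:criterion}, which therefore reads
\[
|T\setminus\cA|-\lambda(T\setminus\cA)=c(T)\ge(|T|-r)D.
\]
This is automatic if $|T|\le r$, and it is $L(T,\cA)$ otherwise.
\end{proof}

\subsection{The Facets}
\begin{theorem}\label{thm:facets}
For all $0\le i\le k\le n$, the polytope $\cS_i(n,k)$ is defined by the following inequalities:
\begin{enumerate}
\item[(F1)] $\lambda_j\ge0$ for $j\in[k]$;
\item[(F2)] $K(\cA)$ for $\cA\subseteq[i]$ with $\cA\cup\cC\ne\emptyset$, subject to $|\cA|<r$ if $i>r$;
\item[(F3)] $L(T)$ for $T\subseteq[i]$ with $|T|=r+1$;
\item[(F4)] $L(T,\cA)$ for $\cA\subseteq T\subseteq[i]$ with $|T|\ge r+2$, $|\cA|<r$ and $\cA\cup\cC\ne\emptyset$.
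\end{enumerate}
These inequalities define pairwise distinct facets, so none can be omitted.
\end{theorem}

\begin{proof}
\textbf{The list is sufficient.} Assume (F1)--(F4), and put $x_j=\lambda_j-1\ge-1$ for $j\in[i]$. We derive the other inequalities of Lemma~\ref{lem:linear}. We first claim that
\begin{equation}\label{eq:average}
\sum_{j\le i}y_jx_j+\lambda(\cC)\le0
\quad\text{whenever }\boldsymbol y\in[0,1]^i\text{ and }y([i])\ge r+1.
\end{equation}
Let $\theta=(r+1)/y([i])\le1$. The vector $\theta\boldsymbol y$ lies in $[0,1]^i$ and has sum $r+1$. It is therefore a convex combination of indicator vectors of $(r+1)$-sets. Averaging (F3) gives $\theta\sum_jy_jx_j\le-\lambda(\cC)$, and~\eqref{eq:average} follows since $\lambda(\cC)\ge0$.

Dividing $L(T,\cA)$ by $m$ gives the inequality in~\eqref{eq:average} with $\boldsymbol y=\one_\cA+\frac1m\one_{T\setminus\cA}$. If $|\cA|\ge r$, then
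\[
y([i])=r+1+(|\cA|-r)(1-1/m)\ge r+1,
\]
so $L(T,\cA)$ holds. If $\cA\cup\cC=\emptyset$, it follows from~\eqref{eq:average} with $\boldsymbol y=\one_T$. Thus every $L(T,\cA)$ holds.

Next let $i>r$ and $|\cA|\ge r$. Put $m=i-r\le k$ and $\cB=[i]\setminus\cA$, so that $x(\cB)\ge-|\cB|\ge-m$. Multiplying $L([i],\cA)$ by $k/m$ gives
\[
k\bigl(x(\cA)+\lambda(\cC)\bigr)+x(\cB)\le-\Bigl(\frac km-1\Bigr)x(\cB)\le k-m=n-i,
\]
which is $K(\cA)$.

The only inequality left is $K(\emptyset)$ for $i=k$, namely $\lambda([k])\le n$. If $r<k$, then~\eqref{eq:average} gives $\lambda([k])\le k$. If $r\ge k$, then $K([k])$ is on the list and gives $\lambda([k])\le k+r/k\le n$.

\textbf{Each inequality defines a facet.} For (F1), the face $\lambda_j=0$ contains $\boldsymbol0$ and all $\e_l$ with $l\ne j$.

For (F2) with $|\cA|<r$, set $\lambda_j=\varepsilon$ on $[i]\setminus\cA$, with $\varepsilon>0$ small. Choose $\lambda_j>1$ on $\cA$ and $\lambda_j>0$ on $\cC$ so that
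\[
D=\frac{n-|\cA|-\varepsilon(i-|\cA|)}{k}>1.
\]
This is possible because $\cA\cup\cC\ne\emptyset$. At this point $K(\cA)$ is tight. By Case~1 of Lemma~\ref{lem:linear}, $\cS_i$ agrees with the half-space $K(\cA)$ in a neighborhood of the point, so we have a facet. The remaining case of (F2) is $|\cA|=i=r$. There, the vectors $\lam\ge\one_{[i]}$ with $D=1$ form a $(k-1)$-dimensional simplex in $\cS_i$ on which $K(\cA)$ is tight.

For (F3), fix $l\in T$ and let $\varepsilon=1/(2k)$. Choose freely $\lambda_j\in(1,1+\varepsilon)$ for $j\in T\setminus\{l\}$ and $\lambda_j\in(0,\varepsilon)$ for $j\in[k]\setminus T$. Determine $\lambda_l$ by equality in $L(T)$. Then $c_l=D<1/2$, and the $k-1$ servers outside $T$ have $c_v>1/2$. Hence~\eqref{eq:criterion} holds on this $(k-1)$-dimensional set.

For (F4), note that $|T\setminus\cA|>m$. Choose $\lambda_j>1$ on $\cA$ and $\lambda_j>0$ on $\cC$ with $D=1/2$. Choose the other coordinates so that
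\[
c_j=\frac{m}{2|T\setminus\cA|}<\frac12\quad(j\in T\setminus\cA),
\qquad c_j=\frac34\quad(j\in[i]\setminus T).
\]
At this point $L(T,\cA)$ is tight. By Case~2 of Lemma~\ref{lem:linear}, $\cS_i$ agrees with this half-space in a neighborhood of the point.

\textbf{The facets are distinct.} The coefficients of $K([i])$ are all equal. It is listed only when $i\le r$, and then (F3) and (F4) are empty. Every other inequality of (F2) has $\{1,k\}$ as its set of nonzero coefficients. This set is $\{1\}$ in (F3). It is $\{1,m\}$ in (F4), where $2\le m\le k-r<k$. Within each family, the coefficients determine the indexing sets. So no two outer normals are positive multiples of each other.
\end{proof}

Family (F4) is empty when $i\le r+1$, and also when $i=k$ and $r=1$. These are the cases solved in~\cite{LS25}.

\subsection{The Vertices}
For $T\subseteq[i]$ with $|T|\le r$ and for $j\in T\cup\cC$, define
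\[
\bv_{T,j}=\one_T+\frac{n-|T|}{k}\,\e_j.
\]
At this point, the servers in $T$ serve their own objects and all other servers decode object $j$.

\begin{theorem}\label{thm:vertices}
For $n>k$ and $0\le i\le k$, the vertices of $\cS_i(n,k)$ are $\boldsymbol0$, the points $\bv_{T,j}$, and the points $\one_T$ with $T\subseteq[i]$ and $|T|\ge r+2$. For $n=k$, the vertices are these together with $\e_1,\dots,\e_i$.
\end{theorem}

\begin{proof}
By~\eqref{eq:criterion}, $\cS_i$ contains every $\bv_{T,j}$ and the cube $[0,1]^i\times\{0\}^{k-i}$.

\textbf{Every vertex has the form $\one_T$ or $\bv_{T,j}$.} Let $\lam$ be a vertex. If $D=0$, then $\lam$ lies in the cube and is one of its vertices. Suppose that $D>0$. Moving all of the overflow to one object that already has positive overflow changes neither $\bc$ nor $D$. The resulting points lie in $\cS_i$, and $\lam$ is a convex combination of them. Hence only one object $j$ has positive overflow.

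Let $\mathcal X$ be the set of points $\bx$ of the cube with $x_j=0$. For $\bx\in\mathcal X$ and $y\ge0$, put
\[
\Phi(\bx,y)=\one_{[i]}-\bx+y\e_j.
\]
This point has overflow $y$ and residual capacity $x_l$ at each server $l\le i$. The map $\Phi$ is affine and injective, and $\lam=\Phi(\bx^*,D)$ with $x^*_l=c_l$ for $l\le i$.

If $D<1$, put $x_l'=\min\{x^*_l/D,1\}$ and $x_l''=(x^*_l-D)^+/(1-D)$. Then
\[
\lam=D\,\Phi(\bx',1)+(1-D)\,\Phi(\bx'',0).
\]
Dividing~\eqref{eq:criterion} by $D$ shows that $\Phi(\bx',1)\in\cS_i$. The point $\Phi(\bx'',0)$ is different from it and lies in the cube. This contradicts the choice of $\lam$, so $D\ge1$.

By~\eqref{eq:criterion}, the polytope
\[
Q=\{(\bx,y):\ \bx\in\mathcal X,\ \ k\le ky\le x([i])+n-i\}
\]
contains $(\bx^*,D)$ and satisfies $\Phi(Q)\subseteq\cS_i$. So $(\bx^*,D)$ is a vertex of $Q$. In the coordinates $(\bx,ky)$, this polytope is given by integer bounds on single coordinates and one further inequality. At a vertex, at most one coordinate is not at a bound. If there is such a coordinate, the further inequality is tight and forces it to be an integer too. Thus $\bx^*$ is a $0$--$1$ vector.

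It follows that $\lam=\one_T+D\e_j$ with $j\in T\cup\cC$ and $1\le D\le(n-|T|)/k$. In particular $|T|\le r$, and $\lam$ lies on the segment from $\one_T$ to $\bv_{T,j}$. Therefore $\lam=\bv_{T,j}$.

\textbf{Each $\bv_{T,j}$ is a vertex.} At this point, the valid inequalities $K(T)$ and $K(T\setminus\{l\})$ are tight for all $l\in T\setminus\{j\}$. Subtracting these equations forces $\lambda_l=1$ for such $l$. Together with $\lambda_l=0$ outside $T\cup\{j\}$, the equation $K(T)$ then determines the point.

\textbf{The points $\one_T$.} The origin is a vertex. If $1\le|T|\le r$ and $j\in T$, then $\one_T$ lies strictly between $\one_{T\setminus\{j\}}$ and $\bv_{T,j}$. If $|T|=r+1\ge2$, then $\one_T$ is the midpoint of $\bv_{T\setminus\{l\},j}$ and $\bv_{T\setminus\{j\},l}$ for distinct $j,l\in T$.

In the remaining cases, either $|T|\ge r+2$, or $r=0$ and $|T|=1$. The indicator vectors of the $(r+1)$-subsets of $T$ then span $\R^T$. The corresponding inequalities (F3) are tight at $\one_T$. Together with $\lambda_l=0$ outside $T$, they determine this point.
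\end{proof}

\begin{example}
The systematic $[6,4]$ MDS code is not covered by~\cite{LS25}. Its SRR has $16$ facets, obtained by permuting the coordinates in
\begin{align*}
\lambda_1&\ge0,& 4\lambda_1+\lambda_2+\lambda_3+\lambda_4&\le9,\\
\lambda_1+\lambda_2+\lambda_3&\le3,& 2\lambda_1+\lambda_2+\lambda_3+\lambda_4&\le5.
\end{align*}
The last inequality belongs to (F4), and it is the only one violated by $(1.5,0.7,0.7,0.7)$. The vertices are $\boldsymbol0$, $(1,1,1,1)$, and the permutations of $(9/4,0,0,0)$ and $(2,1,0,0)$. For the systematic $[14,10]$ code, the theorems give $22{,}212$ facets and $1{,}687$ vertices.
\end{example}

\section{The Volume of the SRR}\label{sec:volume}
\subsection{An Exact Formula}
For integers $h,s\ge0$ and real $x\ge0$, define, with $0^0=1$,
\[
F_{h,s}(x)=\frac1{(h+s)!}\sum_{l=0}^{\min\{h,\lfloor x\rfloor\}}(-1)^l\binom hl(x-l)^{h+s}.
\]
By the classical Irwin--Hall formula, $F_{h,0}$ is the distribution function of a sum of $h$ independent uniform variables on $[0,1]$. The function $F_{h,s}$ is its $s$-fold integral from $0$.

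\begin{theorem}\label{thm:volume}
For all $0\le i\le k\le n$,
\[
\Vol\cS_i(n,k)=\sum_{a=0}^{\min\{i,r\}}\binom iaW_a.
\]
Here, with $b=i-a$ and $u=k-b$, we have $W_a=1$ if $u=0$, and otherwise
\begin{equation}\label{eq:W}
W_a=\frac{b!}{k!}\sum_{h=0}^b\binom{u+h-1}{h}F_{h,0}(r-a)+\sum_{s=1}^u\frac{F_{b,s}(r-a)}{(u-s)!\,k^s}.
\end{equation}
\end{theorem}

\begin{proof}
Partition $\cS_i$ according to the set $\cA=\{j\le i:\lambda_j>1\}$, and let $W_a$ be the volume of a part with $|\cA|=a$. If $u=0$, the part is the unit cube.

Otherwise, use as coordinates the $u$ overflows of the objects in $\cA\cup\cC$ and the $b$ residual capacities of the servers in $[i]\setminus\cA$. Under Lebesgue measure on $\R^u_{\ge0}$, the sum of the coordinates has density $t^{u-1}/(u-1)!$. By~\eqref{eq:criterion},
\begin{equation}\label{eq:integral}
W_a=\int_0^\infty\frac{t^{u-1}}{(u-1)!}P_a(t)\,dt,
\end{equation}
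where, for independent uniform variables $X_l$ on $[0,1]$,
\[
P_a(t)=\Pr\Bigl[\,\sum_{l=1}^b\min\{X_l,t\}+(n-i)\min\{1,t\}\ge kt\Bigr].
\]

For $0<t<1$, condition on which of the $X_l$ lie below $t$. The corresponding variables $1-X_l/t$ are independent and uniform on $[0,1]$. The event says that their sum is at most $b+n-i-k=r-a$. For $t=1+y\ge1$, the event says that $\sum_l(1-X_l)\le r-a-ky$. In particular, $W_a=0$ when $a>r$.

Now let $a\le r$. On $(0,1)$ we have
\[
P_a(t)=\sum_{h=0}^b\binom bht^h(1-t)^{b-h}F_{h,0}(r-a).
\]
Since $\int_0^1t^{u+h-1}(1-t)^{b-h}dt=(u+h-1)!\,(b-h)!/k!$, this interval contributes the first sum in~\eqref{eq:W}. For $t=1+y$, we use
\[
\frac{(1+y)^{u-1}}{(u-1)!}=\sum_{s=1}^u\frac{y^{s-1}}{(s-1)!\,(u-s)!},
\qquad
\int_0^{x/k}\frac{y^{s-1}}{(s-1)!}F_{b,0}(x-ky)\,dy=\frac{F_{b,s}(x)}{k^s}.
\]
With $x=r-a$, these identities give the second sum.
\end{proof}

\begin{example}
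For every $k\ge2$, systematic codes with one and two parities satisfy
\[
\Vol\cS_k(k+1,k)=2,\qquad\Vol\cS_k(k+2,k)=\frac32+\sum_{h=0}^k\frac1{h!}.
\]
\end{example}

\subsection{Long Systematic Codes}
\begin{corollary}\label{cor:asymptotic}
Let $k\to\infty$ with $(n-k)/k\to\delta\in(0,\infty)$. Then
\[
\ln\Vol\cS_k(n,k)=(2+o(1))\sqrt{\rho k},\qquad\rho=\min\{2\delta,\ \delta+\tfrac12\}.
\]
\end{corollary}

\begin{proof}
Here $u=a$ and $b=k-a$. The probability $P_a(t)$ is nonincreasing in $a$, and it vanishes for $t>n/k$. Dividing its defining inequality by $t$ shows that it is also nonincreasing in $t$. The function
\[
\psi(t)=\mathbb E\min\{X_1,t\}+\delta\min\{1,t\}-t=
\begin{cases}t(\delta-t/2),&t\le1,\\ \delta+\frac12-t,&t\ge1,\end{cases}
\]
is positive on $(0,\rho)$ and negative on $(\rho,\infty)$. Fix $0<\varepsilon<\rho$.

\textbf{Upper bound.} By Hoeffding's inequality, $P_0(\rho+\varepsilon)\le e^{-\gamma k}$ for some $\gamma>0$ and all large $k$. From~\eqref{eq:integral},
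\[
W_a\le\frac{(\rho+\varepsilon)^a+e^{-\gamma k}(n/k)^a}{a!},
\]
and this also holds for $a=0$. For $x\ge0$ we have $\sum_a\binom kax^a/a!\le\sum_a(kx)^a/(a!)^2\le e^{2\sqrt{kx}}$. So the volume is at most $e^{2\sqrt{(\rho+\varepsilon)k}}+e^{2\sqrt n-\gamma k}$.

\textbf{Lower bound.} Take $a=\lfloor\sqrt{(\rho-\varepsilon)k}\rfloor$. Since $a=o(k)$, the law of large numbers gives $P_a(\rho-\varepsilon)\ge1/2$ for large $k$. By~\eqref{eq:integral} and Stirling's formula, the volume is at least
\[
\frac12\binom ka\frac{(\rho-\varepsilon)^a}{a!}\ge\frac{\bigl((k-a)(\rho-\varepsilon)\bigr)^a}{2(a!)^2}=e^{(2+o(1))a}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The two expressions for $\rho$ meet at $\delta=1/2$, that is, at code rate $2/3$. Nonnegativity and the inequalities $K(\cA)$ alone define the region $kD\le c([n])$. For this region, the same proof applies with $\psi(t)=\delta+\frac12-t$ and gives $\rho=\delta+\frac12$. At every fixed rate in $(2/3,1)$, these inequalities therefore overestimate the volume by a factor $e^{\Theta(\sqrt k)}$.
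\end{remark}

\section{MDS Generator Matrices That Are Not Quasi-uniform}\label{sec:hard}
The SRR depends on the generator matrix and not only on the code. An MDS code can have generator matrices with recovery sets of intermediate size; see~\cite{Oval26} for examples with $k=3$. Corollary~\ref{cor:mds} tests membership with $O(n)$ arithmetic operations. We show that no polynomial-time test covers all MDS generator matrices unless $\mathrm P=\mathrm{NP}$. The encoding of a covering problem by sums of evaluation points is taken from Guruswami and Vardy's proof that Reed--Solomon decoding is hard~\cite{GV05}.

\begin{theorem}\label{thm:hard}
Given a field $\F_{2^M}$ and a generator matrix $\G$ of an $[n,k]$ Reed--Solomon code over it, it is NP-hard to decide whether $\frac{n+1}{k}\e_k$ is achievable with unit capacities. This holds even when $\G$ has $k-1$ systematic columns and all its recovery sets have size $1$, $k-1$ or $k$.
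\end{theorem}

\begin{proof}
We reduce from the NP-complete problem Exact Cover by $3$-Sets~\cite{GJ79}: given distinct triples in $[3t]$, decide whether $t$ of them cover $[3t]$. By adding triples on new points, we may assume that $t\ge3$ is odd. Let $S_v=\{v\}$ for $v\le3t$, and let $S_{3t+1},\dots,S_n$ be the given triples.

\textbf{Evaluation points.} Let $M\ge3t$ be the least integer of the form $2\cdot3^\ell$. The polynomial $z^M+z^{M/2}+1$ is irreducible over $\F_2$~\cite[Ch.~1]{vanLint99}. Let $\xi\in\F_{2^M}$ be a root, and define the distinct elements
\[
\alpha_v=\sum_{s\in[3t]\setminus S_v}\xi^{s-1},\qquad v\in[n].
\]
Let $R\subseteq[n]$ have size $t$. Since $t$ is odd, $\alpha(R)=0$ exactly when every point lies in an odd number of the sets $S_v$, $v\in R$. These sets have total size at most $3t$. So $\alpha(R)=0$ exactly when they are triples that form an exact cover.

\textbf{The generator matrix.} Put $k=t+1$. A message is a polynomial $f(z)$ of degree at most $t$, and server $v$ stores $f(\alpha_v)$. The objects are $f(\alpha_1),\dots,f(\alpha_t)$ and the coefficient of $z^{t-1}$ in $f$.

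The messages that vanish at the points of a $t$-set $R$ are the scalar multiples of $\prod_{v\in R}(z-\alpha_v)$, whose coefficient of $z^{t-1}$ is $\alpha(R)$. Since $\alpha([t])\ne0$, the $k$ objects determine $f$. They define a generator matrix $\G$ whose first columns are $\e_1,\dots,\e_{k-1}$, and $\G$ can be computed in polynomial time.

\textbf{Recovery sets.} By the MDS property, the recovery sets of the first $k-1$ objects have size $1$ or $k$. A set $R$ determines object $k$ exactly when every message vanishing on $R$ has zero coefficient of $z^{t-1}$. This fails for $|R|<t$, as $z^{t-1-|R|}\prod_{v\in R}(z-\alpha_v)$ shows. For $|R|=t$, it holds exactly when $\alpha(R)=0$.

If there is no exact cover, all recovery sets for object $k$ have size $k$, and so $\lambda_k\le n/k$. If $R$ is an exact cover, let it serve object $k$ at rate $1$. Spreading further requests evenly over the $k$-subsets of the other $n-t\ge k$ servers adds rate $(n-t)/k$. The total is $(n+1)/k$.
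\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
We determined the SRR of every quasi-uniform generator matrix for arbitrary server capacities. This completes the characterization of $\cS_i(n,k)$ begun in~\cite{Aktas21,LS25}, and it yields the facets, vertices and volume of these polytopes for all parameters.

Two questions remain. For unequal capacities, the inequalities~\eqref{eq:subspace} are complete, but we have not determined which of them define facets. Also, Theorem~\ref{thm:hard} uses fields of size exponential in $k$. It leaves open the complexity of the SRR for general generator matrices of Reed--Solomon codes over fields of polynomial size.

\end{document}
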